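# Counting the Spurious Minimizers of Outer Approximations in Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the stationary points that appear when the uncertainty set of a smooth minimax problem is replaced by a large finite subset. Near a nondegenerate stationary point of the robust objective, a signed count averaged over small linear perturbations converges to an explicit ratio of determinants. The limit is the same for every asymptotically dense sequence of subsets. In particular, neither refinement nor placement of the scenarios changes the limiting mean number of sharp local minimizers, which can be positive even at a saddle point or a maximizer. For independently sampled scenarios, we obtain the limiting expected number of stationary points of each index without perturbing the problem.

**Keywords** Robust Optimization · Outer Approximation Algorithms · Semi-Infinite Programming · Spurious Local Minimizers

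**Mathematics Subject Classification (2020)** 90C34 · 90C47 · 90C26 · 60D05

## 1 Introduction

A common approach to the *robust optimization problem*

$$\min_{x\in\mathbb R^n}\Psi(x),\qquad \Psi(x)\triangleq\max_{u\in\mathcal U}f(x,u),\tag{1}$$

replaces the compact set $\mathcal U\subset\mathbb R^m$ by a finite set of scenarios $\Omega\subset\mathcal U$ and minimizes the *outer approximation*

$$\Psi_\Omega(x)\triangleq\max_{u\in\Omega}f(x,u).$$

Menickelly and Wild [16], building on Polak [18], use sets $\Omega^k$ that become dense in $\mathcal U$, suggest drawing them from a positive density, and aim for Clarke stationarity. A descent method usually stops at a local minimizer of the function it is given, so one might hope for more than stationarity. We therefore ask: *how many local minimizers does $\Psi_\Omega$ have when $\Omega$ is large, and can a good choice of $\Omega$ remove the spurious ones?*

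To see the difficulty, take $\mathcal U=[-1,1]$ and $f(x,u)=-\frac\delta2x^2-\frac12(x-u)^2$ with $\delta>0$. The origin is a strict maximizer of $\Psi$. Yet the midpoint $x$ of two consecutive scenarios at distance $\ell$ is a strict local minimizer of $\Psi_\Omega$ whenever $\delta|x|<\ell/2$. For random scenarios, our results show that the expected number of these minimizers near the origin tends to $1/\delta$, whatever the continuous positive sampling density.

The theory of discretization in semi-infinite programming gives convergence rates for solutions, and it recognizes that limits of local solutions need not be local solutions [13, 14, 20]. Work on the nonconvex scenario approach bounds errors in optimal values [1]. For smooth sample *averages*, nondegenerate stationary points correspond one-to-one with those of the limit [15]. Wang, Díaz, and Jiang [21] recently showed that nonsmooth sample averages can instead have sharp local minimizers near a population saddle. To our knowledge, the stationary points of $\Psi_\Omega$ have not been counted.

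The closest counting results come from geometry. Critical points of the distance to a random sample are counted in [4, 10]. Edelsbrunner and Nikitenko [9, Corollary 5.1] proved that the total mixed volume of dual Voronoi and Delaunay cells is asymptotically independent of the point set. Their identity corresponds to the isotropic quadratic case of our Theorem 1.

Section 2 splits the reduced Hessian of $\Psi$ at a stationary point as $H=A+S$, where $A$ is the curvature seen with the scenarios held fixed. Section 3 shows that, for every dense sequence $\{\Omega^k\}$, a mean signed count of nearby stationary points is generated by

$$\frac{\det(A+tS)}{|\det H|}.$$

In particular, the mean number of sharp local minimizers tends to $\det S/|\det H|$. Section 4 treats random scenarios and counts each index separately. Section 5 discusses the meaning of these results for algorithms, and Section 6 works out two examples.

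## 2 Nondegenerate Stationary Points

We write $\mathbf e$ for a vector of ones and $N|_F$ for the restriction of a symmetric form $N$ to a subspace $F$, expressed in an orthonormal basis. Empty determinants equal one.

Fix a stationary point $x^*$ of $\Psi$, not necessarily a minimizer. We impose the usual conditions of the reduction approach to semi-infinite programming [5, 13].

**Assumption 1** *The following hold.*

a. ***(Smoothness)*** *The function $f$ is $C^\infty$. The compact set $\mathcal U$ is defined by finitely many $C^\infty$ inequalities whose active gradients are linearly independent at each point of $\mathcal U$.*

b. ***(Worst cases)*** *The function $f(x^*,\cdot)$ has finitely many maximizers $u^1,\dots,u^q$ over $\mathcal U$. Each satisfies strict complementarity and the second-order sufficient condition.*

c. ***(Multipliers)*** *The columns of $\Gamma\triangleq[\nabla_xf(x^*,u^i)]_{i=1}^q$ are affinely independent, and $\Gamma\lambda^*=0$ for some $\lambda^*>0$ with $\mathbf e^\top\lambda^*=1$.*

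d. ***(Curvature)*** *The matrix $H$ in (2) below is nonsingular.*

Let $m_i$ be $m$ minus the number of constraints active at $u^i$. Parametrize the $m_i$-dimensional face through $u^i$ by $u(v)$, so that $u(0)=u^i$ and $f(x^*,u(v))$ has Hessian $-I$ at $v=0$. Let $R_i\in\mathbb R^{n\times m_i}$ be the Jacobian of $v\mapsto\nabla_xf(x^*,u(v))$ at zero. It is determined up to an orthogonal factor on the right.

Put $d\triangleq n-q+1$, and let the columns of $Z\in\mathbb R^{n\times d}$ be an orthonormal basis of $\ker\Gamma^\top$. Define

$$\begin{gathered}L\triangleq\sum_i\lambda_i^*\nabla^2_{xx}f(x^*,u^i),\qquad B_i\triangleq\sqrt{\lambda_i^*}\,Z^\top R_i,\qquad B\triangleq[B_1,\dots,B_q],\\ A\triangleq Z^\top LZ,\qquad S\triangleq BB^\top,\qquad H\triangleq A+S.\end{gathered}\tag{2}$$

The matrix $S\succeq0$ is the classical *shift term*, which accounts for the motion of the worst cases with $x$. The point $x^*$ is a local minimizer of $\Psi$ exactly when $H\succ0$.

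The next two propositions collect standard consequences of Assumption 1 and are proved in Appendix A. For $w=(v,v')$ in $W_i\triangleq\mathbb R^{m_i}\times\mathbb R_+^{m-m_i}$, let $Q(w)\triangleq\frac12\|v\|^2+\mathbf e^\top v'$.

**Proposition 1** *Let Assumption 1 hold. For $x$ near $x^*$ there are smooth functions $\psi_i(x)$ and diffeomorphisms $\Phi_i(x,\cdot)$, smooth in $x$, from a neighborhood of $0$ in $W_i$ onto a neighborhood of $u^i$ in $\mathcal U$, such that $\Phi_i(x^*,0)=u^i$ and*

$$f(x,\Phi_i(x,w))=\psi_i(x)-Q(w).\tag{3}$$

*The $q$ images lie in fixed disjoint compact sets. Together they contain every $u\in\mathcal U$ with $f(x,u)\ge\Psi(x^*)-\bar\eta$, for some $\bar\eta>0$. Moreover,*

$$\nabla\psi_i(x)=\nabla_xf(x,\Phi_i(x,0)),\qquad\nabla^2\psi_i(x^*)=\nabla^2_{xx}f(x^*,u^i)+R_iR_i^\top.$$

Thus $\Psi=\max_i\psi_i$ near $x^*$. To *tilt* the problem by $a\in\mathbb R^n$ is to replace $f$ by $f-\langle a,x\rangle$. Stationary points of the tilted problem near $x^*$ are described by

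$$\sum_i\lambda_i\nabla\psi_i(x)=a,\qquad1-\mathbf e^\top\lambda=0,\qquad\psi_i(x)-z=0\quad(1\le i\le q).\tag{4}$$

For a symmetric matrix $N$ and a matrix $C$ with $j$ columns, we use the bordered determinant

$$\Delta(N,C)\triangleq(-1)^j\det\begin{bmatrix}N&C\\C^\top&0\end{bmatrix}=\det(C^\top C)\,\det\big(N|_{\ker C^\top}\big).\tag{5}$$

The kernel of $[\Gamma^\top,-\mathbf e]$ is $\ker\Gamma^\top\times\{0\}$. By (5), the Jacobian determinant of (4) at $(x^*,\Psi(x^*),\lambda^*)$ therefore has modulus $\kappa|\det H|$, where $\kappa\triangleq\det(\Gamma^\top\Gamma+\mathbf e\mathbf e^\top)>0$.

Now let $\Omega$ be finite, and let $\Omega(x)$ be the set of scenarios active at $x$. Then $\partial\Psi_\Omega(x)$ is the convex hull of the active gradients. We call $x$ *stationary for the tilt $a$* if $a\in\partial\Psi_\Omega(x)$. A *multiplier* is then a probability vector $\pi$ on $\Omega(x)$ with $\sum_u\pi_u\nabla_xf(x,u)=a$, and we put $L_\pi\triangleq\sum_u\pi_u\nabla^2_{xx}f(x,u)$.

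**Proposition 2** *Let Assumption 1 hold. There are a closed ball $X$ about $x^*$ and an open ball $\mathcal A$ about $0$ with the following properties.*

a. *For $a$ in the closure of $\mathcal A$, the function $\Psi-\langle a,\cdot\rangle$ has exactly one stationary point $x^*(a)$ in $X$. This point is interior to $X$, is smooth in $a$, and satisfies Assumption 1 for the tilted problem. Its matrices $Z,L,A,S,H$ can be taken continuous in $a$, and $Dx^*(a)=Z(a)H(a)^{-1}Z(a)^\top$.*

b. *Let $\Omega^k\subset\mathcal U$ be finite, and let $x^k\in X$ be stationary for $\Psi_{\Omega^k}$ and the tilt $a^k\in\mathcal A$, with multiplier $\pi^k$. If $a^k\to a$ and $\Psi(x^k)-\Psi_{\Omega^k}(x^k)\to0$, then $x^k\to x^*(a)$, and $\pi^k$ converges weakly, as a measure on $\mathcal U$, to the multiplier of $x^*(a)$.*

We classify the stationary points of $\Psi_\Omega$ by two integers.

**Definition 1** Let $x$ be stationary for $\Psi_\Omega$ and the tilt $a$, and let $F$ be the orthogonal complement of the differences of the active gradients.

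1. The *rank* of $x$ is $r(x)\triangleq\dim\partial\Psi_\Omega(x)=n-\dim F$.
2. The point $x$ is *regular* if $a$ lies in the relative interior of $\partial\Psi_\Omega(x)$ and the form $M\triangleq L_\pi|_F$ is nonsingular and independent of the multiplier $\pi$.
3. The *index* $\iota(x)$ of a regular point is the number of negative eigenvalues of $M$.

At a regular point the critical cone is $F$. By the second-order optimality conditions [5], such a point is a local minimizer of the tilted function exactly when $\iota(x)=0$, and it is then strict. Regular points of rank $n$ are the *sharp* local minimizers, from which the function grows linearly in every direction. When the active gradients are affinely independent, $r(x)+1$ is the number of active scenarios.

## 3 Arbitrary Discretizations

In this section we require only that the sets be finite and satisfy the density condition of [16, Assumption 2.d].

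**Assumption 2** *The sets $\Omega^k\subset\mathcal U$ are finite, and $\max_{u\in\mathcal U}\operatorname{dist}(u,\Omega^k)\to0$.*

The sets may be designed with full knowledge of $f$, but the same sets are used for all tilts.

**Theorem 1** *Let Assumptions 1 and 2 hold. For almost every $a\in\mathcal A$, each function $\Psi_{\Omega^k}-\langle a,\cdot\rangle$ has finitely many stationary points in $\operatorname{int}X$, all regular. Summing over these points, define*

$$P_k(a,t)\triangleq\sum_x(-1)^{\iota(x)}\,t^{r(x)}.$$

*Then, for every $t\in\mathbb R$ and every continuous $\chi$ with compact support in $\mathcal A$,*

$$\lim_{k\to\infty}\int\chi(a)P_k(a,t)\,da=\int\chi(a)\,t^{q-1}\frac{\det\big(A(a)+tS(a)\big)}{|\det H(a)|}\,da.\tag{6}$$

At $t=1$, the theorem reflects conservation of topological degree. Its content is that the contribution of each rank is conserved separately.

The proof writes the left side of (6) as an integral of Jacobian minors of a proximal map. Parametrizing a subdifferential in this way goes back to Minty [17], and integration over such graphs underlies Fu's theory of Monge–Ampère functions [12]. Besides the area formula for Lipschitz maps [11], we use the *weak continuity of minors* [2], [7, Chapter 8]: if uniformly Lipschitz maps $\mathbb R^n\to\mathbb R^n$ converge uniformly, then each minor of their Jacobians converges weak-$*$ in $L^\infty$, on bounded sets, to the corresponding minor of the limit.

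Fix $\tau>0$ with $\tau\|\nabla_{xx}^2f\|\le\frac12$ on $X\times\mathcal U$. Writing $\Omega^\infty=\mathcal U$, define for $k\le\infty$

$$x_k(y)\triangleq\operatorname*{argmin}_{x\in X}\Big\{\Psi_{\Omega^k}(x)+\frac{\|x-y\|^2}{2\tau}\Big\},\qquad a_k(y)\triangleq\frac{y-x_k(y)}\tau.$$

The objective is strongly convex with modulus $1/(2\tau)$, and $\Psi_{\Omega^k}\to\Psi$ uniformly on $X$. Hence each $x_k$ is $2$-Lipschitz, and $x_k\to x_\infty$ uniformly. The map $(x_k,a_k)$ is a bijection from the bounded open set $Y_k\triangleq x_k^{-1}(\operatorname{int}X)$ onto the graph of $\partial\Psi_{\Omega^k}$ over $\operatorname{int}X$. Its inverse is $(x,a)\mapsto x+\tau a$.

We first compute $Dx_k$, without assuming that the scenarios are in general position. The relative interior assertion below is a form of generic strict complementarity; compare [8].

**Lemma 1** *Let $k<\infty$. For almost every $y\in Y_k$, the following hold at $x=x_k(y)$ and $a=a_k(y)$. The vector $a$ lies in the relative interior of $\partial\Psi_{\Omega^k}(x)$, the form $M=L_\pi|_F$ is independent of $\pi$, and in the splitting $F\oplus F^\perp$,*

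$$Dx_k=\begin{bmatrix}(I+\tau M)^{-1}&0\\0&0\end{bmatrix},\qquad Da_k=\begin{bmatrix}M(I+\tau M)^{-1}&0\\0&\tau^{-1}I\end{bmatrix}.\tag{7}$$

*Proof* For $\mathcal I'\subseteq\mathcal I\subseteq\Omega^k$, let $Y(\mathcal I,\mathcal I')$ be the Borel set of $y\in Y_k$ for which the active set at $x_k(y)$ is $\mathcal I$, the gradients indexed by $\mathcal I'$ are affinely independent, and their convex hull contains $a_k(y)$. Almost every $y$ is a point of differentiability of $x_k$ and a density point of each of these finitely many sets that contains it. Fix such a $y$, with active set $\mathcal I$.

Let $\pi$ be an extreme point of the multiplier polytope, with support $\mathcal I'$. Then $y\in Y(\mathcal I,\mathcal I')$. On this set the values $f(x_k(\cdot),u)$, $u\in\mathcal I$, coincide. Differentiating at the density point $y$ shows that the range of $Dx_k(y)$ lies in $F$.

Let $y'\to y$ within the same set, and write $x'=x_k(y')$ and $a'=a_k(y')$. The barycentric coordinates $\pi'$ of $a'$ converge to $\pi$. For $h\in F$ we have $\langle h,\nabla_xf(x,u)\rangle=\langle h,a\rangle$ for all $u\in\mathcal I$, so

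$$\langle h,a'-a\rangle=\sum_{u\in\mathcal I'}\pi'_u\langle h,\nabla_xf(x',u)-\nabla_xf(x,u)\rangle=h^\top L_\pi(x'-x)+o(\|y'-y\|).$$

Thus $h^\top Da_k=h^\top L_\pi Dx_k$. Since $\tau Da_k=I-Dx_k$, this gives (7) with $M=L_\pi|_F$. In particular, $M$ is determined by $Dx_k$. It is therefore the same for all extreme multipliers, and hence for all multipliers.

Suppose that $a$ is not in the relative interior. Then some unit vector $b\in F^\perp$ satisfies $\langle b,\nabla_xf(x,u)\rangle\le\langle b,a\rangle$ for all $u\in\mathcal I$. Take $y'=y+\epsilon b$ with $\epsilon\downarrow0$. By (7), $x'-x=o(\epsilon)$. The active set at $x'$ is contained in $\mathcal I$, so $\langle b,a'-a\rangle\le o(\epsilon)$. This contradicts $a'-a=\epsilon b/\tau+o(\epsilon)$. ∎

*Proof* **(of Theorem 1)** The Lipschitz map $a_k$ sends the exceptional set of Lemma 1 to a null set. By the area formula, almost every $a$ has finitely many preimages in $Y_k$, none with $\det Da_k=0$. Together with (7), this proves the first assertion.

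Because $I+\tau M\succ0$, the sign of a nonzero $\det Da_k$ is $(-1)^\iota$. The area formula therefore gives

$$\int\chi(a)P_k(a,t)\,da=\int_{Y_k}\chi(a_k)\,t^{r(x_k)}\det Da_k\,dy.\tag{8}$$

By (7), for any multiplier $\pi$ the matrix $tDa_k+(1-t)L_\pi Dx_k$ is block triangular, with diagonal blocks $M(I+\tau M)^{-1}$ and $(t/\tau)I$. This yields the key identity

$$t^{r(x_k)}\det Da_k=\det\big(tDa_k+(1-t)L_\pi Dx_k\big).\tag{9}$$

Next consider $y^*(a)\triangleq x^*(a)+\tau a$. We have $a_\infty(y^*(a))=a$, and Proposition 2.a gives

$$\det Dy^*(a)=\tau^{n-d}\,\frac{\det(I+\tau H(a))}{\det H(a)}.$$

Here $I+\tau H\succeq I+\tau A\succ0$. So $y^*$ is a diffeomorphism of $\mathcal A$ onto an open set, and on that set $\det Da_\infty$ has the sign of $\det H$.

Let $Y\subset y^*(\mathcal A)$ be a compact neighborhood of $y^*(\operatorname{supp}\chi)$. For large $k$, uniform convergence gives $Y\subset Y_k$, and Proposition 2.b shows that the integrand on the right of (8) vanishes outside $Y$. The same proposition shows that $L_\pi-L(a_\infty(y))\to0$, uniformly over $y\in Y$ and over multipliers. The Jacobians are uniformly bounded, so (8) equals

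$$\int_Y\chi(a_\infty)\det\Big(\frac t\tau I+\Big[(1-t)L(a_\infty)-\frac t\tau I\Big]Dx_k\Big)\,dy+o(1).$$

By the Cauchy–Binet formula, this determinant is an affine function of the minors of $Dx_k$, with continuous coefficients independent of $k$. By weak continuity of minors, the limit is obtained by replacing $Dx_k$ with $Dx_\infty=ZH^{-1}Z^\top Da_\infty$. It equals

$$\int_Y\chi(a_\infty)\det\big(tI+(1-t)LZH^{-1}Z^\top\big)\det Da_\infty\,dy.$$

Finally,

$$\det\big(tI+(1-t)LZH^{-1}Z^\top\big)=t^{n-d}\det\big(tI+(1-t)AH^{-1}\big)=t^{q-1}\frac{\det(A+tS)}{\det H}.$$

The change of variables $a=a_\infty(y)$ gives (6). ∎

**Corollary 1** *Let Assumptions 1 and 2 hold, and let the tilt be random with a continuous density $\chi$ compactly supported in $\mathcal A$.*

a. *The expected number of sharp local minimizers of $\Psi_{\Omega^k}-\langle a,\cdot\rangle$ in $\operatorname{int}X$ converges to*
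$$\int\chi(a)\frac{\det S(a)}{|\det H(a)|}\,da.$$

b. *If $S(a)\succ0$ on $\mathcal A$, then for every $a$ in a dense $G_\delta$ subset of $\mathcal A$, the point $x^*(a)$ is a limit of such sharp local minimizers along a subsequence of $k$.*

c. *Suppose that every $f(\cdot,u)$ is convex. For large $k$ the tilted discretized problem almost surely has a unique minimizer. Its rank converges in distribution to $q-1+\beta_1+\dots+\beta_d$, where, given $a$, the $\beta_l$ are independent Bernoulli variables whose means are the eigenvalues of $H(a)^{-1}S(a)$.*

*Proof* Points of rank $n$ have index zero, so part a is the coefficient of $t^n$ in (6).

For part b, let $\mathcal A_k$ be the open set of $a\in\mathcal A$ that are interior to $\partial\Psi_{\Omega^k}(x)$ for some $x\in\operatorname{int}X$. By part a, each ball in $\mathcal A$ meets $\mathcal A_k$ for all large $k$. Apply Baire's theorem to $\bigcap_l\bigcup_{k\ge l}\mathcal A_k$, and then use Proposition 2.b.

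In part c we have $A\succeq0$, and $x^*(a)$ is the unique minimizer of the tilted $\Psi$. For large $k$ and all $a\in\operatorname{supp}\chi$, uniform convergence gives a discretized minimizer in $\operatorname{int}X$. Almost surely it is strict, and by convexity it is then the only stationary point. Hence $P_k(a,t)=t^r$. The limit in (6) is the mean of $t^{q-1}\det(I+(t-1)H^{-1}S)$, which is the stated generating function. ∎

Parts a and b make no assumption on the signature of $H$.

## 4 Random Discretizations

We now set $a=0$ and consider the sampling scheme of [16, Section 6.2], with a continuous density.

**Assumption 3** *The set $\Omega$ consists of $s$ independent samples from a continuous, strictly positive density $\phi$ on $\mathcal U$.*

Fix a small $\eta>0$. We count the stationary points $x\in X$ of $\Psi_\Omega$ that satisfy $\Psi(x)-\Psi_\Omega(x)\le\eta$. By a covering argument, this inequality holds throughout $X$ except with probability exponentially small in $s$. Its purpose is to prevent degenerate scenarios far from the $u^i$ from making an expectation infinite. Let $N_{\iota,r}$ be the number of counted points with index $\iota$ and rank $r$.

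Define $\Delta_\iota(A,C)$ to be $|\Delta(A,C)|$ if $A|_{\ker C^\top}$ has exactly $\iota$ negative eigenvalues, and zero otherwise. Let $O=\operatorname{diag}(O_1,\dots,O_q)$, where the $O_i$ are independent Haar-distributed orthogonal matrices of order $m_i$. A subscript $J$ on a matrix selects a set of its columns.

**Theorem 2** *Let Assumptions 1 and 3 hold, and let $\eta$ be sufficiently small. Almost surely, all counted points are regular and have affinely independent active gradients. Moreover,*

$$\lim_{s\to\infty}\mathbb E\,N_{\iota,r}=\nu_{\iota,r}\triangleq\frac1{|\det H|}\sum_{|J|=r-q+1}\mathbb E\,\Delta_\iota\big(A,(BO)_J\big).\tag{10}$$

*In particular, the limit does not depend on $\phi$.*

Our argument is of Kac–Rice type and, as in [4, 10], sums over the possible tuples of active samples. We describe each tuple relative to the moving worst cases. This permits the samples near different $u^i$ to live on different scales.

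### 4.1 Parametrizing the Stationary Points

Fix a *pattern* $j=(j_1,\dots,j_q)$ of nonnegative integers, and put $p=\sum_i(j_i+1)$. Consider a tuple $\omega=(\omega_{il})$ with scenarios $\omega_{i0},\dots,\omega_{ij_i}$ near $u^i$. Write its multipliers as $\lambda_i\mu_{il}$, where $\mu_{il}\ge0$ and $\mu_{i0}=1-\sum_{l\ge1}\mu_{il}$. With $\xi=(x,z,\lambda,(\mu_{il})_{l\ge1})$, the stationarity system $G(\xi,\omega)=0$ consists of four groups of equations:

$$\begin{aligned}\sum_{i,l}\lambda_i\mu_{il}\nabla_xf(x,\omega_{il})&=0,&1-\mathbf e^\top\lambda&=0,\\ f(x,\omega_{i0})-z&=0,&\qquad f(x,\omega_{il})-f(x,\omega_{i0})&=0\quad(l\ge1).\end{aligned}\tag{11}$$

On $W_i$ we use polar coordinates $w=(\sqrt\rho\,\theta,\rho\,\theta')$, where $\vartheta=(\theta,\theta')$ lies in the compact set $\{Q=1\}$. Lebesgue measure becomes $V_i'(\rho)\,d\rho\,\sigma_i(d\vartheta)$, where

$$V_i(\rho)\triangleq\operatorname{vol}\{w\in W_i:Q(w)\le\rho\}=V_i(1)\rho^{\gamma_i},\qquad\gamma_i\triangleq m-m_i/2.$$

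The probability measure $\sigma_i$ is invariant under orthogonal transformations of $\theta$. Let $\sigma$ be the product of these measures over all pairs $(i,l)$.

Substitute $\omega_{il}=\Phi_i(x,w_{il})$ in (11), where $w_{il}$ has coordinates $(\rho_{il},\vartheta_{il})$. By (3), the last group says that $\rho_{il}=\rho_{i0}$, a value we denote by $\rho_i$. As functions of $(x,z,\lambda)$, the first three groups then differ from (4), with $a=0$, by $O(\max_i\sqrt{\rho_i})$ in the $C^1$ norm. This bound is uniform in $j$, $\vartheta$, and $\mu$.

For small $\eta$, the implicit function theorem thus assigns to each parameter $\zeta=(\rho,\vartheta,\mu)$ with $\rho\in[0,\eta]^q$ a unique solution $(x,z,\lambda)$ in a fixed neighborhood of $(x^*,\Psi(x^*),\lambda^*)$. This solution is smooth in $(\sqrt\rho,\vartheta,\mu)$ and satisfies

$$\|(x,z,\lambda)-(x^*,\Psi(x^*),\lambda^*)\|=O\big(\max_i\sqrt{\rho_i}\big),\qquad\Psi(x)-z=\max_i\rho_i.\tag{12}$$

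We call the resulting pairs $(\xi,\omega)$ *admissible*.

By Propositions 1 and 2.b, if $\eta$ is small, then every counted point of every finite $\Omega$, together with its active set and any multiplier, gives an admissible pair. Conversely, an admissible pair with $\omega$ drawn from $\Omega$ gives a counted point with active set $\omega$ exactly when all other scenarios satisfy $f(x,u)<z$.

Let $\Lambda$ be the Jacobian of the first three groups with respect to $(x,z,\lambda)$ at fixed $(w,\mu)$. As $\rho\to0$, we have $|\det\Lambda|\to\kappa|\det H|$ uniformly. In contrast, $D_\xi G$ will denote the Jacobian at fixed $\omega$.

**Lemma 2** *The map $\zeta\mapsto\omega$ has Jacobian*

$$\frac{|\det D_\xi G|}{|\det\Lambda|}\prod_{i,l}|\det D_w\Phi_i(x,w_{il})|\,V_i'(\rho_i)\tag{13}$$

*relative to $d\rho\,\sigma(d\vartheta)\,d\mu$. For almost every $\omega$, all admissible pairs $(\xi,\omega)$ have $\rho_i>0$, $\mu_{il}>0$, and $\det D_\xi G\ne0$.*

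*Proof* Treat $\alpha=(x,z,\lambda,(\rho_{il})_{l\ge1})$ and $\zeta$ as independent variables, and consider the composition

$$(\alpha,\zeta)\mapsto(\xi,\omega)\mapsto(G,\omega).$$

On $\{G=0\}$, the Jacobian of the first map is the product over $(i,l)$ in (13), and that of the second is $|\det D_\xi G|$. By the Schur complement formula, the Jacobian of the composition also equals $|\det D_\alpha G|$ times the Jacobian of $\zeta\mapsto\omega$ along $\{G=0\}$. The matrix $D_\alpha G$ is block triangular with diagonal blocks $\Lambda$ and $-I$. This proves (13).

Parameters with some $\rho_i=0$ or $\mu_{il}=0$ form a null set. Its image is null because $\omega$ is Lipschitz in $(\sqrt\rho,\vartheta,\mu)$. Parameters with $\det D_\xi G=0$ have null image by (13) and the area formula. ∎

### 4.2 Passing to the Limit

Let $C(\vartheta)$ be the matrix with columns $B_i(\theta_{il}-\theta_{i0})$ for $l\ge1$.

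**Lemma 3** *As $\rho\to0$ with all $\rho_i>0$, uniformly in $\vartheta$ and $\mu$,*

$$\mathbf 1\{L_\pi|_F\text{ has }\iota\text{ negative eigenvalues}\}\,\frac{|\det D_\xi G|}{\prod_i\rho_i^{j_i}}\longrightarrow\kappa\,\Delta_\iota(A,C(\vartheta)).$$

*Proof* Taylor expansion gives

$$\nabla_xf(x,\omega_{il})-\nabla_xf(x,\omega_{i0})=\sqrt{\rho_i}\,\big(R_i(\theta_{il}-\theta_{i0})+o(1)\big).\tag{14}$$

In $D_\xi G$, divide the column of $\mu_{il}$ by $\sqrt{\lambda_i^*\rho_i}$, and multiply row $(i,l)$ of the last group by $\sqrt{\lambda_i^*/\rho_i}$. These operations divide the determinant by $\prod_i\rho_i^{j_i}$. The resulting matrix converges uniformly to

$$\begin{bmatrix}L&0&\Gamma&E\\0&0&-\mathbf e^\top&0\\\Gamma^\top&-\mathbf e&0&0\\E^\top&0&0&0\end{bmatrix},$$

where $E$ has columns $\sqrt{\lambda_i^*}R_i(\theta_{il}-\theta_{i0})$. Apply (5) with the third block row and column as the border. Since $Z^\top E=C(\vartheta)$, the determinant has modulus $\kappa|\Delta(A,C(\vartheta))|$.

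Fix $\epsilon>0$. Where $|\Delta(A,C(\vartheta))|\ge\epsilon$, the matrix $C(\vartheta)$ has full column rank, and (14) shows that $F\to Z\ker C(\vartheta)^\top$ uniformly. Since $L_\pi\to L$, the indices there eventually agree. Elsewhere, both sides of the assertion are at most $\kappa\epsilon+o(1)$. ∎

The next lemma is the reason that the face dimensions enter (10) only through the sizes of the blocks.

**Lemma 4** *Let $J$ range over the sets containing $j_i$ columns from the $i$th block of $B$, for each $i$. Then*

$$\int\Delta_\iota(A,C(\vartheta))\,\sigma(d\vartheta)=\prod_i\frac{(j_i+1)!}{\gamma_i^{j_i}}\ \sum_J\mathbb E\,\Delta_\iota\big(A,(BO)_J\big).$$

*Proof* Both sides vanish if some $j_i>m_i$, so assume otherwise. Give $w=(v,v')\in W_i$ the density proportional to $e^{-Q(w)}$. Then $v=\sqrt\rho\,\theta$ is standard Gaussian, while $\rho$ has mean $\gamma_i$ and is independent of $\vartheta\sim\sigma_i$. Thus $\mathbb E\theta=0$ and $\mathbb E\theta\theta^\top=I/\gamma_i$.

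Let $\Theta_i\triangleq[\theta_{il}-\theta_{i0}]_{l=1}^{j_i}$. Its minor on a set $\mathcal I$ of $j_i$ rows is the determinant of the $j_i+1$ independent columns $(1,(\theta_{il})_{\mathcal I})$. The expected square of such a determinant is $(j_i+1)!$ times the determinant of the second-moment matrix of one column. By Cauchy–Binet,

$$\mathbb E\det(\Theta_i^\top\Theta_i)=\binom{m_i}{j_i}(j_i+1)!\,\gamma_i^{-j_i}.$$

Replacing $\Theta_i$ by $O_i\Theta_i$, with $O_i$ independent of $\vartheta$, does not change its law. Factor $\Theta_i$ as a matrix $\hat\Theta_i$ with orthonormal columns times a square matrix. By (5),

$$\Delta_\iota\big(A,[B_iO_i\Theta_i]_i\big)=\Delta_\iota\big(A,[B_iO_i\hat\Theta_i]_i\big)\prod_i\det(\Theta_i^\top\Theta_i).$$

Given $\Theta_i$, the matrix $O_i\hat\Theta_i$ has the law of any $j_i$ columns of $O_i$. Taking expectations proves the lemma, since there are $\prod_i\binom{m_i}{j_i}$ sets $J$. ∎

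*Proof* **(of Theorem 2)** In the variables $\pi_{il}=\lambda_i\mu_{il}$, and after row operations, $D_\xi G$ is the matrix $\operatorname{diag}(L_\pi,0)$ bordered by the columns $(\nabla_xf(x,\omega_{il}),-1)$. By (5), it is nonsingular exactly when the active gradients are affinely independent and $L_\pi|_F$ is nonsingular. The first assertion now follows from Lemma 2.

Each counted point with pattern $j$ has rank $p-1$ and corresponds to $\prod_i(j_i+1)!$ ordered tuples. Let $\Pi(\zeta)$ be the probability that one sample satisfies $f(x,u)\ge z$, and let $\mathcal J(\zeta)$ denote (13). By the area formula, the expected number of counted points with pattern $j$ and index $\iota$ is

$$\frac{s(s-1)\cdots(s-p+1)}{\prod_i(j_i+1)!}\int\mathbf 1\{\iota(x)=\iota\}\,(1-\Pi)^{s-p}\,\mathcal J\prod_{i,l}\phi(\omega_{il})\ d\rho\,\sigma(d\vartheta)\,d\mu.\tag{15}$$

Put $\phi_i\triangleq\phi(u^i)|\det D_w\Phi_i(x^*,0)|$. By Proposition 1,

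$$\Pi=(1+o(1))\sum_i\phi_iV_i(\rho_i)\quad\text{as }\rho\to0,$$

and $\Pi\ge\frac12\sum_i\phi_iV_i(\rho_i)$ throughout the domain if $\eta$ is small. Substitute $y_i=s\phi_iV_i(\rho_i)$. Since $\rho V_i'=\gamma_iV_i$,

$$(s\phi_iV_i'(\rho_i))^{j_i+1}\rho_i^{j_i}\,d\rho_i=\gamma_i^{j_i}y_i^{j_i}\,dy_i.$$

For $s\ge2p$, the transformed integrand is bounded by a constant times $\prod_iy_i^{j_i}e^{-y_i/4}$. By Lemma 3 and dominated convergence, (15) tends to

$$\frac1{|\det H|}\prod_i\left(\frac{\gamma_i^{j_i}}{(j_i+1)!}\cdot\frac1{j_i!}\int_0^\infty y^{j_i}e^{-y}\,dy\right)\int\Delta_\iota(A,C(\vartheta))\,\sigma(d\vartheta).$$

Here $1/j_i!$ is the volume of the simplex of weights $\mu_{il}$, and it cancels the integral over $y$. Apply Lemma 4 and sum over the patterns with $\sum_ij_i=r-q+1$. ∎

### 4.3 Local Minimizers

Let $\nu_0\triangleq\sum_r\nu_{0,r}$ be the limiting expected number of local minimizers. The following consequences of (10) are proved in Appendix B.

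**Corollary 2** *Under the assumptions of Theorem 2, the following hold.*

a. *$\sum_{\iota,r}(-1)^\iota\nu_{\iota,r}\,t^r=t^{q-1}\det(A+tS)/|\det H|$.*

b. *$\nu_0>0$ if and only if $A$ is positive definite on $\ker S$.*

c. *If $x^*$ is a local minimizer of $\Psi$, then $\nu_0\ge1$, with equality if and only if $A\succeq0$.*

When the condition in part b fails, Markov's inequality shows that $\Psi_\Omega$ has no local minimizer in $X$ with probability tending to one. The converse holds when the worst cases lie on faces of equal dimension.

**Theorem 3** *Let Assumptions 1 and 3 hold. Suppose that $m_1=\dots=m_q$ and that $A$ is positive definite on $\ker S$. Then there are $c_1,c_2>0$ such that, for all large $s$, with probability at least $c_1$ the function $\Psi_\Omega$ has a strict local minimizer within distance $c_2s^{-1/(2m-m_1)}$ of $x^*$.*

*Proof* Put $h\triangleq s^{-1/(2m-m_1)}$, so that each $V_i(h^2)$ is a constant multiple of $1/s$. By Corollary 2.b and Lemma 4, there are a pattern $j$ and a compact set $\mathcal K$ with $\sigma(\mathcal K)>0$ on which $\Delta_0(A,C(\vartheta))$ is bounded away from zero.

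Call an admissible pair of pattern $j$, with its tuple drawn from $\Omega$, *good* if

- $\vartheta\in\mathcal K$ and $h^2\le\rho_i\le2h^2$ for all $i$, and
- every sample outside the tuple satisfies $f(x,u)<z-c_0h^2$.

The constant $c_0$ is chosen below. For large $s$, Lemmas 2 and 3 and (12) show that, almost surely, each good pair gives a strict local minimizer within $O(h)$ of $x^*$. The region excluded by the second condition has probability $O(1/s)$. Hence, for each fixed $c_0$, the calculation following (15) bounds the expected number of good pairs below by a positive constant. It suffices to show that there are at most $\prod_i(j_i+1)!$ good pairs.

Let $(\xi,\omega)$ and $(\xi',\omega')$ be good. The points $x,x'$ are within $O(h)$ of $x^*$, and the scenarios of the $i$th groups are within $O(h)$ of $u^i$. The function $\psi_i-f(\cdot,\omega'_{il})$ is at most $2h^2$ at $x'$ and has gradient $O(h)$ on the segment from $x'$ to $x$. Therefore

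$$f(x,\omega'_{il})\ge\psi_i(x)-O(h^2)\ge z-O(h^2),$$

with a constant independent of $c_0$. Choose $c_0$ larger than this constant. Then $\omega'$ is a reordering of $\omega$ within groups.

Suppose finally that $\omega'=\omega$. Divide the $\mu$ columns and the last group of rows of $D_\xi G$ by $h$. At $\xi$, the scaled matrix is bounded, and by Lemma 3 so is its inverse. Along the segment from $\xi$ to $\xi'$, the scaled matrix changes by $O(h)$. Indeed, the averaged Hessians and gradients are within $O(h)$ of $L$ and $\Gamma$ for every $\mu$, the vector $\lambda$ changes by $O(h)$, and the differences in (14) change by $O(h^2)$. The average of $D_\xi G$ over the segment is thus invertible for large $s$. Since $G(\xi,\omega)=G(\xi',\omega)$, we conclude that $\xi=\xi'$. ∎

Under these hypotheses, suppose that the sets $\Omega^k$ are drawn independently with sizes tending to infinity. By the second Borel–Cantelli lemma, $x^*$ is almost surely a cluster point of strict local minimizers of $\Psi_{\Omega^k}$, even if it is a saddle point or a maximizer of $\Psi$.

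## 5 Practical Considerations

An outer approximation method minimizes $\Psi_{\mathfrak U}$ for a working set $\mathfrak U$ and then searches $\Omega$ for a worse scenario. Suppose that $\mathfrak U\subseteq\Omega$, that $x$ is a local minimizer of $\Psi_{\mathfrak U}$, and that the search finds nothing worse. Then $x$ is a local minimizer of $\Psi_\Omega$. Conversely, every local minimizer of $\Psi_\Omega$ arises in this way, with $\mathfrak U=\Omega(x)$.

We have therefore counted the points at which such a method can stall for a given $\Omega$. We make no claim about which of them a particular run reaches. Nor does Theorem 1 cover sets that are adapted to the tilt.

A test based on derivatives of the sampled functions at $x$ accepts a sharp local minimizer. A search at a sufficient radius can reject a spurious one.

**Proposition 3** *Let Assumption 1 hold, and suppose that $H$ has a negative eigenvalue. There are $c,\epsilon_0>0$ with the following property. If $\Omega$ is finite, $0<\epsilon\le\epsilon_0$, and $x\in X$ is stationary for $\Psi_\Omega$ with $\Psi(x)-\Psi_\Omega(x)\le\epsilon$, then some $x'$ satisfies*

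$$\|x'-x\|\le c\sqrt\epsilon\qquad\text{and}\qquad\Psi_\Omega(x')\le\Psi(x')\le\Psi_\Omega(x)-\epsilon.$$

*Proof* By (12), $\|x-x^*\|=O(\sqrt\epsilon)$. The function $\bar\psi\triangleq\sum_i\lambda_i^*\psi_i$ is at most $\Psi$ and has zero gradient at $x^*$. Hence $\Psi_\Omega(x)\ge\Psi(x^*)-O(\epsilon)$. On the manifold $\{\psi_1=\dots=\psi_q\}$ we have $\Psi=\bar\psi$, whose Hessian along the manifold at $x^*$ is $H$. Move from $x^*$ within this manifold, in a direction of negative curvature, by a sufficiently large multiple of $\sqrt\epsilon$. ∎

Thus the relevant trust-region radius is the square root of the discretization error. Another option is to put the missing curvature $S$ into the model, in the spirit of the lower-level sensitivity constraints of Seidel and Küfer [19].

For convex problems, Corollary 2.a gives the limiting distribution of the number of active samples: it is $q$ plus a sum of independent Bernoulli variables whose means are the eigenvalues of $H^{-1}S$. This is the number of models that the manifold sampling loop of [16] must build, at a minimum, at the discretized solution. It is also the number of support scenarios, which is the statistic used in the a posteriori guarantees of [6].

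## 6 Illustrative Examples

### 6.1 Grids and Random Samples

Let $\mathcal U=[-1,1]^2$ and

$$f(x,u)=\tfrac12x^\top Ax+\langle x,u\rangle-\tfrac12\|u\|^2,\qquad A=\operatorname{diag}(c,-c),\quad c>1.$$

The origin is a saddle point with $q=1$, $S=I$, and $|\det H|=c^2-1$. The active scenarios at $x$ are those nearest to $x$. Every dense sequence of sets produces $1/(c^2-1)$ sharp minimizers in the limiting mean, and points of rank zero are never minimizers.

Consider a square grid with spacing $\delta$ and axes $o_1,o_2$. A Voronoi edge parallel to $o_l$ contains a stationary point for a parallelogram of tilts with area $\delta^2|o_l^\top Ao_l|$. That point is a minimizer if $o_l^\top Ao_l>0$. These parallelograms repeat along a lattice of covolume $\delta^2|\det H|$. Using this for grids and (10) for random samples gives the following limits.

| Scenarios | Mean number of local minimizers |
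|---|---|
| Grid along the axes (mean over tilts) | $(1+c)/(c^2-1)$ |
| Grid along the diagonals (mean over tilts) | $1/(c^2-1)$ |
| Independent samples | $(1+2c/\pi)/(c^2-1)$ |

The unsigned count thus depends on the design, so the signs in Theorem 1 cannot be dropped. The diagonal grid attains the lower bound supplied by Corollary 1.a.

### 6.2 Implementation Errors

Let $f(x,u)=g(x+u)$, with $\mathcal U$ a disk of radius $\alpha$ in $\mathbb R^2$. This is the model behind the polynomial test problem of [3, 16].

At a saddle point satisfying Assumption 1, there are two antipodal worst cases on the boundary circle. Let $e$ be a unit vector tangent to the circle there, and define

$$k_i\triangleq\frac{\alpha\,e^\top\nabla^2g(x^*+u^i)\,e}{\|\nabla g(x^*+u^i)\|},\qquad i=1,2.$$

This is $\alpha$ times the signed curvature of the level curve of $g$. The second derivative of $g$ along the circle is $-(1-k_i)\|\nabla g\|/\alpha$, so $k_i<1$. Stationarity makes $c\triangleq\lambda_i^*\|\nabla g(x^*+u^i)\|/\alpha$ independent of $i$, and (2) gives

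$$A=c\sum_ik_i,\qquad S=c\sum_i\frac{k_i^2}{1-k_i},\qquad H=c\sum_i\frac{k_i}{1-k_i}.$$

Since $H<0$, we have $A<0$ and $S>0$. Theorem 2 yields

$$\nu_0=\frac{\sum_ik_i^2/(1-k_i)}{\big|\sum_ik_i/(1-k_i)\big|}>0.$$

By Theorem 3, *every* such saddle has a spurious strict local minimizer within $O(s^{-1/3})$, with probability bounded away from zero. For example, $g(x)=x_2^2-bx_1^2$ with $b>0$ has $k_1=k_2=-b$. The expected number of spurious minimizers near the origin then tends to exactly $b$, for every radius $\alpha$ and every density allowed by Assumption 3.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

Near $u^i$, choose coordinates $(\tilde v,\tilde v')$ in which $\tilde v'$ lists the slacks of the active constraints. The Morse lemma with parameters gives a change of variable $v=v(x,\tilde v)$ with $f(x,\tilde v,0)=\psi_i(x)-\frac12\|v\|^2$. Hadamard's lemma gives

$$f(x,\tilde v,\tilde v')=f(x,\tilde v,0)-\sum_l\tilde v'_l\,b_l(x,\tilde v,\tilde v'),$$

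where the smooth functions $b_l$ are locally positive by strict complementarity. Set $v'_l=\tilde v_l'b_l$. The map $(\tilde v,\tilde v')\mapsto(v,v')$ has an invertible Jacobian at the base point and preserves the signs of the slacks. Its inverse defines $\Phi_i$ and gives (3).

The statements about the images follow by shrinking the neighborhoods and using the compactness of $\mathcal U$. The formula for $\nabla\psi_i$ holds because $\Phi_i(x,0)$ is a critical point of $f(x,\cdot)$ on a fixed face. Finally, $\psi_i(x)$ is the local maximum over $v$ of $f(x,\Phi_i(x^*,(v,0)))$. At $(x^*,0)$, the Hessian of this function has $vv$ block $-I$ and $xv$ block $R_i$. Taking the Schur complement gives $\nabla^2\psi_i(x^*)$. ∎

### A.2 Proof of Proposition 2

For $(x,a)$ near $(x^*,0)$, affine independence forces every probability vector $\lambda$ with $\sum_i\lambda_i\nabla\psi_i(x)=a$ to be near $\lambda^*$, and hence positive. The nearby stationary points are therefore exactly the nearby solutions of (4). The implicit function theorem gives existence, uniqueness, and smoothness. The conditions of Assumption 1 persist by continuity.

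Differentiate (4) in a direction $\dot a$. The equations $\psi_i=z$ show that $\dot x$ lies in the range of $Z$. Multiplying the differentiated first equation by $Z^\top$ and using $\mathbf e^\top\dot\lambda=0$ gives $HZ^\top\dot x=Z^\top\dot a$. This proves part a.

For part b, let $(\bar x,\bar\pi)$ be any subsequential limit of $(x^k,\pi^k)$. Then

$$\int f(\bar x,u)\,d\bar\pi=\Psi(\bar x),\qquad\int\nabla_xf(\bar x,u)\,d\bar\pi=a.$$

So $\bar\pi$ is supported on the worst cases at $\bar x$, and $a\in\partial\Psi(\bar x)$. Part a gives $\bar x=x^*(a)$, and affine independence determines $\bar\pi$. Compactness completes the proof. ∎

## B Proof of Corollary 2

We argue for each fixed value of $O$ and write $B=[b_1,\dots,b_K]$ in place of $BO$. This does not change $BB^\top=S$. The rank-one update formula, applied to the bordered matrix in (5), gives

$$\Delta(N+tbb^\top,C)=\Delta(N,C)+t\,\Delta(N,[C,b]).\tag{16}$$

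Iterating (16), we obtain

$$\det(A+tBB^\top)=\sum_Jt^{|J|}\Delta(A,B_J).\tag{17}$$

Since $\Delta=\sum_\iota(-1)^\iota\Delta_\iota$, this proves part a.

For part b, each $\ker B_J^\top$ contains $\ker S$, so the condition is necessary. If it holds and $J$ indexes a basis of the column space of $B$, then $\Delta_0(A,B_J)>0$.

For part c, let $H\succ0$. If $A\succeq0$, then $\Delta_0(A,\cdot)=\Delta(A,\cdot)$, and (17) gives $\nu_0=1$. In general, we claim that

$$\Delta_0(N+bb^\top,C)\le\Delta_0(N,C)+\Delta_0(N,[C,b]).\tag{18}$$

We may assume that the left side is positive. Then $N$ is positive definite on $\ker[C,b]^\top$ and has at most one nonpositive eigenvalue on $\ker C^\top$. Thus $\Delta_0(N,[C,b])=\Delta(N,[C,b])$ and $\Delta_0(N,C)\ge\Delta(N,C)$, and (18) follows from (16).

Define

$$A_l\triangleq A+\sum_{i\le l}b_ib_i^\top,\qquad T_l\triangleq\sum_{J\subseteq\{l+1,\dots,K\}}\Delta_0(A_l,B_J).$$

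By (18), $T_0\ge T_1\ge\dots\ge T_K=\det H$. Hence $\nu_0\ge1$.

Suppose now that $A\not\succeq0$, and choose $l$ with $A_{l-1}\not\succeq0$ and $A_l\succeq0$. Let $B'=[b_{l+1},\dots,b_K]$. For small $\epsilon>0$, the matrix $A_l+\epsilon B'B'^\top$ is positive definite, while $A_{l-1}+\epsilon B'B'^\top$ has a negative eigenvalue. The two differ by rank one, so the latter has negative determinant. By (17), some $J\subseteq\{l+1,\dots,K\}$ has $\Delta(A_{l-1},B_J)<0$.

On $\ker[B_J,b_l]^\top$, the form $A_{l-1}$ agrees with $A_l\succeq0$. Therefore (16) gives

$$\Delta_0(A_{l-1},[B_J,b_l])=\Delta(A_l,B_J)-\Delta(A_{l-1},B_J)>\Delta_0(A_l,B_J).$$

It follows that $T_{l-1}>T_l$. Thus $T_0>\det H$ for every $O$, and $\nu_0>1$. ∎
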